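\documentclass[prl,aps,amsmath,amssymb,onecolumn,a4paper]{revtex4}

\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\fE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{A mutation threshold for mixing in coexistence games with many strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In coexistence games with two strategies, selection has been found to delay fixation but to hasten the approach to mutation-selection equilibrium. We determine when rapid mixing survives with many strategies. We consider a reversible Moran process with $N$ individuals, uniform mutation and a fixed positive intensity of selection. The payoff matrix is bounded and symmetric, and the mean payoff is concave. Over all such games with at most $N$ strategies, the worst mixing time is $N^{1+o(1)}$ generations for every fixed mutation supply per strategy $\theta\ge1$. It is $\exp(N^{1/2+o(1)})$ generations for every fixed $0<\theta<1$. Rapid mixing follows from a general inequality: for every Lorentzian polynomial $\sum_n g(n)z^n/n!$ of degree $N$, in any number of variables, the down-up walk with stationary distribution proportional to $g(n)$ has spectral gap at least $1/(7N^2)$. This order is optimal.
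\end{abstract}

\maketitle

Does selection that favours diversity always bring a population quickly to equilibrium? For two strategies, Black, Traulsen and Galla \cite{BTG} found from simulations and a WKB calculation that mixing and fixation respond to selection in opposite ways. Coexistence games hold off fixation \cite{Antal}, but with mutation they become stationary sooner as selection grows. Coordination games do the reverse. The picture behind this is simple: slow mixing comes from a barrier between stable states, and a coexistence game has no such barrier. Populations under balancing selection often carry many types, however, and it is not clear that a one-dimensional picture can be trusted for them.

Later work has related mixing to fixation in birth-death processes with rare mutations \cite{Ashcroft}, and has treated neutral drift in structured populations \cite{McAvoy}. With selection among several types, rapid mixing is known when mutation is strong \cite{Dixit}. It is also known when the deterministic limit has a unique, globally attracting, linearly stable fixed point \cite{PSV,PV}. These last results hold the number of types and the mutation probability fixed as the population grows. They do not reach the regime of Ref.~\cite{BTG}, in which about one mutant of each type appears per generation, and their constants depend on the game.

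Here we find the worst mixing time of a symmetric coexistence game in this regime, with the number of strategies free to grow with the population. There is a sharp threshold. It lies at the mutation rate for which the neutral stationary distribution is flat, which is the rate chosen for the figures of Ref.~\cite{BTG}. At or above it, no such game relaxes more slowly than neutral drift between two strategies, up to a factor that depends only on the intensity of selection. Below it, the mixing time can be exponential in the number of strategies, although the mean payoff is strictly concave. The positive half rests on a spectral gap inequality for Lorentzian polynomials, which also applies to distributions unrelated to games.

We consider $N\ge2$ individuals and $k\ge2$ strategies. A state is a vector in $\Omega_N=\{n\in\mathbb{Z}_{\ge0}^k:\sum_in_i=N\}$, and $e_i$ denotes the $i$th unit vector. By a \emph{coexistence game} we mean a matrix $A=(a_{ij})$ with
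\begin{equation}\label{eq:game}
a_{ij}=a_{ji},\qquad |a_{ij}|\le1,\qquad x^\T Ax\le0\quad\text{whenever }\textstyle\sum_ix_i=0 .
\end{equation}
These are the partnership games that are stable in the sense of Ref.~\cite{HS}. The last condition says that the mean payoff is concave on the simplex. Neutral drift and constant selection are included as boundary cases.

Every individual dies at rate one, so that time is measured in generations. If the survivors are in state $m\in\Omega_{N-1}$, the vacancy is filled by type $i$ with probability
\begin{equation}\label{eq:rule}
p_i(m)\propto(m_i+\theta)\,e^{\beta\Pi_i(m)},\qquad \Pi_i(m)=\frac{(Am)_i}{N-1}.
\end{equation}
Here $\beta$ is the intensity of selection and $\theta>0$ is the mutation supply. In words, the survivors produce offspring, which mutate to a uniformly random type with probability $\mu=k\theta/(N-1+k\theta)$ and then compete for the vacancy. For small $\mu$, about $\theta$ mutants of each type arise per generation. One may also read $\theta$ as a number of committed agents per strategy \cite{Sandholm,Braha}. With $\epsilon=\beta/(N-1)$, the stationary distribution is
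\begin{equation}\label{eq:stat}
\psi(n)\propto\exp\Big[\frac{\epsilon}{2}\Big(n^\T An-\sum_ia_{ii}n_i\Big)\Big]\prod_i\omega(n_i),
\qquad \omega(r)=\frac{\theta(\theta+1)\cdots(\theta+r-1)}{r!}.
\end{equation}
Indeed $p_i(m)\propto(m_i+1)\psi(m+e_i)$, which gives detailed balance. For $\beta=0$ the distribution is flat exactly when $\theta=1$.

The mixing time $\tmix$ is the first time at which $d(t)=\frac12\sum_n|P_t(n)-\psi(n)|\le\frac14$ for every initial state, where $P_t$ is the distribution at time $t$. The relaxation time $\trel$ is the inverse spectral gap of the generator $\cL$. For a reversible process in continuous time \cite{Levin},
\begin{equation}\label{eq:standard}
\trel\ln2\le\tmix\le\trel\ln(4/\psi_{\min}),
\end{equation}
where $\psi_{\min}$ is the smallest positive value of $\psi$. At $\beta=0$, Eq.~\eqref{eq:stat} is the law of $N$ draws from a P\'olya urn, in which every outcome of a draw has probability at least $\theta/(k\theta+N)$. The exponential factor in Eq.~\eqref{eq:stat} varies by at most $e^{\beta N}$. Hence
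\begin{equation}\label{eq:min}
\ln(1/\psi_{\min})\le N\big[\beta+\ln(k+N/\theta)\big].
\end{equation}

The deterministic limit gives no hint of a threshold. For $N\to\infty$ at fixed $k$ and $\theta$, the frequencies $x=n/N$ obey $\dot x_i=x_i\big[e^{\beta(Ax)_i}/\sum_jx_je^{\beta(Ax)_j}-1\big]$. This equation does not contain $\theta$, and its solutions climb the concave function $x^\T Ax$. The finite population behaves as follows.

\medskip
\noindent\textbf{Theorem 1.} \emph{Fix $\beta>0$ and $\theta>0$. Let $t_{\max}(N)$ be the supremum of the mixing time of the process \eqref{eq:rule} over all games \eqref{eq:game} with $k\le N$ strategies. There are $c,C>0$, depending only on $\beta$ and $\theta$, such that for all large $N$}
\begin{align}
cN&\le t_{\max}(N)\le CN\ln^2N &&\text{if }\theta\ge1,\label{eq:fast}\\
e^{c\sqrt N}&\le t_{\max}(N)\le e^{C\sqrt N\ln N} &&\text{if }\theta<1.\label{eq:slow}
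\end{align}
\emph{Moreover, if $\theta\ge1$ and $N\ge2\beta+1$, then every game \eqref{eq:game}, with any number of strategies, has}
\begin{equation}\label{eq:rel}
\trel\le8e^{\beta^2}(1+N/\theta),
\end{equation}
\emph{whereas neutral drift between two strategies has $\trel\ge\frac12(1+N/\theta)$.}
\medskip

We first treat $\theta\ge1$, for which it helps to widen the setting. Any nonzero weight $w\ge0$ on $\Omega_N$ defines a \emph{replacement process} on its support. Individuals die at rate one, and $p_i(m)\propto(m_i+1)w(m+e_i)$. This is the down-up walk run at rate $N$, and it is reversible with respect to $w$. Its Dirichlet form and variance are
\begin{equation}\label{eq:forms}
\cE_w(f)=\sum_{m\in\Omega_{N-1}}\min_{u\in\mathbb{R}}\sum_i(m_i+1)w(m+e_i)\big[f(m+e_i)-u\big]^2,
\qquad
\Var_w(f)=\min_{u\in\mathbb{R}}\sum_nw(n)\big[f(n)-u\big]^2 .
\end{equation}
The spectral gap is the infimum of $\cE_w/\Var_w$, whether or not $w$ is normalized. Both forms are continuous, nondecreasing and concave in $w$. In particular, multiplying $w$ by a function with values in $[1,e^b]$ changes the gap by at most a factor $e^b$ \cite{HolleyStroock}.

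Call a positive weight $g$ on $\Omega_N$ \emph{Lorentzian} if, for every $\tau\in\Omega_{N-2}$, the $k\times k$ matrix $g(\tau+e_i+e_j)$ has exactly one positive eigenvalue. We use the same word for nonzero limits of such weights. By the definition of Br\"and\'en and Huh \cite{BH}, this includes every nonzero $g$ for which $\sum_ng(n)z^n/n!$ is a Lorentzian polynomial, where $n!=\prod_in_i!$.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\psi\propto g\,e^{\zeta}$ be a probability distribution on $\Omega_N$, where $g$ is Lorentzian and $0\le\zeta\le b$. Its replacement process satisfies}
\begin{equation}
\trel\le7e^bN,\qquad \tmix\le Ce^b\big[N\ln^2N+\ln(1/\psi_{\min})\big],
\end{equation}
\emph{where $C$ is a universal constant.}
\medskip

For $b=0$ this gives a gap of at least $1/(7N^2)$ per replacement. The order cannot be improved, as the neutral example $g\equiv1$, $k=2$ will show. The closest earlier result is the theorem of Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV}, which gives $\trel\le1$ for the distribution $g(n)/n!$. The factorials make that distribution strongly concentrated, and they are absent here because offspring inherit their type. Chen and Wang \cite{ChenWang} allow a weaker curvature condition for birth-death chains, but they note that it is not preserved by exponential tilts, that is, by constant selection. Theorem~2 covers mixed volumes of convex bodies and the uniform distribution on the integer bases of a polymatroid, whose generating polynomials are Lorentzian \cite{BH}. Polymatroid bases can already be counted approximately by other algorithms \cite{OpenAI}; see also Ref.~\cite{ChenLiu}. We know of no earlier polynomial bound on the relaxation time for general Lorentzian $g$.

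The proof has two steps. The first shows that a small amount of log-concavity in each coordinate yields a gap. It uses the integrated Bochner method \cite{BCDP}, and is modelled on the variance inequalities of Brascamp and Lieb \cite{BL} and of Klartag \cite{Klartag} in the continuum.

\medskip
\noindent\textbf{Lemma.} \emph{Let $0\le\kappa\le1$ and $w(n)=g(n)\prod_i\omega_i(n_i)$. Suppose that $g$ is positive and Lorentzian, and that the positive sequences $\omega_i$ satisfy}
\begin{equation}\label{eq:curv}
\frac{\omega_i(r)\,\omega_i(r-2)}{\omega_i(r-1)^2}\le1-\frac{\kappa}{r}\qquad(2\le r\le N).
\end{equation}
\emph{Then $w$ is Lorentzian, and $\cE_w(f)\ge\kappa\,\Var_w(f)$ for all $f$.}
\medskip

\emph{Proof.} Put $F(m)=\sum_ip_i(m)f(m+e_i)$ and $V_i(n)=n_i[f(n)-F(n-e_i)]$, with $V_i(n)=0$ if $n_i=0$. The definitions give
\begin{equation}\label{eq:V}
-\cL f=\sum_iV_i,\qquad
\cE_w(f)=\sum_nw(n)\sum_{i:\,n_i>0}\frac{V_i(n)^2}{n_i},\qquad
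\sum_iw(m+e_i)V_i(m+e_i)=0 .
\end{equation}
Fix $\tau\in\Omega_{N-2}$, and write $n^{ij}=\tau+e_i+e_j$ and $\nu_i=\tau_i+1$. The matrix
\[
K_{ij}=g(n^{ij})\,\frac{\omega_i(\tau_i+1)}{\omega_i(\tau_i)}\,\frac{\omega_j(\tau_j+1)}{\omega_j(\tau_j)}\prod_l\omega_l(\tau_l)
\]
is congruent to $g(n^{ij})$, so it has exactly one positive eigenvalue. By Eq.~\eqref{eq:curv},
\begin{equation}\label{eq:K}
w(n^{ij})=K_{ij}\quad(i\ne j),\qquad w(n^{ii})\le\Big(1-\frac{\kappa}{\tau_i+2}\Big)K_{ii}.
\end{equation}
Lowering the diagonal cannot create a positive eigenvalue, and a matrix with positive entries has at least one. Thus $w$ is Lorentzian.

Now define
\[
M_{ij}=\nu_i\nu_jK_{ij},\qquad U_{ij}=\frac{w(n^{ij})V_i(n^{ij})}{\nu_iK_{ij}},\qquad h_i=F(\tau+e_i)-u,
\]
where the constant $u$ is chosen so that $\mathbf{1}^\T Mh=0$. We need three facts. First, the matrix $S_{ij}=U_{ij}-h_i$ is symmetric, because $U_{ij}=f(n^{ij})-F(\tau+e_j)$ for $i\ne j$. Second, $\sum_iM_{ij}U_{ij}=0$ for each $j$, by the last identity in Eq.~\eqref{eq:V} at $m=\tau+e_j$. Third, $h^\T Mh\le0$, since otherwise $M$ would be positive definite on the plane spanned by $\mathbf{1}$ and $h$. The second fact gives $\sum_{ij}M_{ij}S_{ij}h_j=-h^\T Mh$, and therefore
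\[
\sum_{ij}M_{ij}U_{ij}U_{ji}=\sum_{ij}M_{ij}(S_{ij}+h_i)(S_{ij}+h_j)=\sum_{ij}M_{ij}S_{ij}^2-h^\T Mh\ge0 .
\]
The terms on the left are $w(n^{ij})^2V_i(n^{ij})V_j(n^{ij})/K_{ij}$. Using Eq.~\eqref{eq:K}, we find
\[
\sum_{i\ne j}w(n^{ij})V_i(n^{ij})V_j(n^{ij})+\sum_i\Big(1-\frac{\kappa}{\tau_i+2}\Big)w(n^{ii})V_i(n^{ii})^2\ge0 .
\]
Sum over $\tau$. Each triple $(n,i,j)$ with $i\ne j$ and $n_i,n_j\ge1$ occurs once, and so does each pair $(n,i)$ with $n_i\ge2$. Adding the nonnegative terms $(1-\kappa)w(n)V_i(n)^2$ for $n_i=1$, we obtain
\[
\sum_nw(n)\,[\cL f(n)]^2\ge\kappa\,\cE_w(f).
\]
For an eigenfunction of $-\cL$ with eigenvalue $\lambda>0$ this reads $\lambda^2\ge\kappa\lambda$. The process is irreducible, so its gap is at least $\kappa$. \hfill$\square$
\medskip

At the flat point $\theta=1$ we have $\kappa=0$, and the Lemma gives no bound. The second step supplies the missing curvature by writing $\psi$ as an average of more concentrated distributions. This is the idea of stochastic localization \cite{Eldan,ChenEldan}, and its use for small sets follows Refs.~\cite{LeeVempala,GMT}. The average that suits a population is over random fitnesses whose moments are fractional powers of factorials.

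\emph{Proof of Theorem 2.} Suppose first that $g$ is positive, and let $0<\kappa\le1$. With $\gamma$ denoting Euler's constant, the classical formula
\[
\ln\Gamma(1+r)=-\gamma r+\int_0^\infty\frac{e^{-rs}-1+rs}{s(e^s-1)}\,ds\qquad(r>-1)
\]
has L\'evy-Khintchine form. So there is a positive random variable $\xi$ with $\fE\,\xi^r=\Gamma(1+r)^\kappa$ for all $r>-1$ \cite{Berg}. Take independent copies $\xi_1,\dots,\xi_k$ and set
\[
\Lambda(n)=\prod_i\frac{\xi_i^{\,n_i}}{(n_i!)^\kappa}.
\]
For all $n,n'\in\Omega_N$ we have
\begin{equation}\label{eq:moments}
\fE\Lambda(n)=1,\qquad 1\le\fE\big[\Lambda(n)\Lambda(n')\big]=\prod_i\binom{n_i+n_i'}{n_i}^{\kappa}\le4^{\kappa N}.
\end{equation}
Differentiating the moments gives $\fE[\xi^r\ln\xi]=\kappa(H_r-\gamma)(r!)^\kappa$, where $H_r$ is the $r$th harmonic number. As $\sum_i(n_i-n_i')=0$,
\begin{equation}\label{eq:KL}
\fE\Big[\Lambda(n)\ln\frac{\Lambda(n)}{\Lambda(n')}\Big]
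=\kappa\sum_i\Big[(n_i-n_i')H_{n_i}+\ln\frac{n_i'!}{n_i!}\Big]
\le\kappa N(H_N+\ln N)\le4\kappa N\ln N .
\end{equation}

The sequences $\xi_i^r/(r!)^\kappa$ satisfy Eq.~\eqref{eq:curv}, since $(1-1/r)^\kappa\le1-\kappa/r$. The Lemma and the comparison after Eq.~\eqref{eq:forms} give $\cE_{\psi\Lambda}\ge\kappa e^{-b}\Var_{\psi\Lambda}$ for every realization of the $\xi_i$. We average this inequality, using concavity of $\cE_w$ in $w$. Writing $\avg{\cdot}$ for the mean under $\psi$,
\begin{equation}\label{eq:average}
\cE_\psi(f)\ge\kappa e^{-b}\big[\avg{f^2}-Q(f)\big],\qquad Q(f)=\fE\,\frac{\avg{\Lambda f}^2}{\avg{\Lambda}} .
\end{equation}
Two estimates of $Q$ finish the proof.

For the first, note that $Q(f)=\avg{f\,\mathcal{K}f}$ for the Markov kernel $\mathcal{K}(n,n')=\psi(n')\,\fE[\Lambda(n)\Lambda(n')/\avg{\Lambda}]$, which is reversible with respect to $\psi$. By Eq.~\eqref{eq:moments}, the total variation distance between its rows $n$ and $n'$ is at most
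\[
\tfrac12\fE|\Lambda(n)-\Lambda(n')|\le\tfrac12\big(2\cdot4^{\kappa N}-2\big)^{1/2}.
\]
For $\kappa=1/(2N)$ this equals $1/\sqrt2$. The kernel then contracts $\max f-\min f$ by that factor, so its nontrivial eigenvalues are at most $1/\sqrt2$. Applying Eq.~\eqref{eq:average} to $f-\avg f$ gives
\begin{equation}\label{eq:poincare}
\cE_\psi(f)\ge\frac{1-2^{-1/2}}{2Ne^b}\Var_\psi(f)\ge\frac{\Var_\psi(f)}{7Ne^b}.
\end{equation}

For the second estimate let $\kappa\in(0,1]$ be arbitrary, and put $\rho(n)=\Lambda(n)/\avg{\Lambda}$. Let $\fE_n[\,\cdot\,]=\fE[\Lambda(n)\,\cdot\,]$. Jensen's inequality $\ln\avg{\Lambda}\ge\avg{\ln\Lambda}$ and Eq.~\eqref{eq:KL} give $\fE_n\ln\rho(n)\le4\kappa N\ln N$. The negative part of $\ln\rho(n)$ has mean at most $\fE_n[1/\rho(n)]=1$. By Markov's inequality for the positive part,
\[
\fE_n\mathbf{1}_{\rho(n)>B}\le\tfrac18,\qquad\text{where }\ln B=8+32\kappa N\ln N .
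\]
Split $\avg{\rho f}$ according to whether $\rho\le B$. Since $\avg\rho=1$, Cauchy-Schwarz gives $\avg{\rho f}^2\le2B^2\avg{|f|}^2+2\avg{\rho f^2\mathbf{1}_{\rho>B}}$. Multiplying by $\avg\Lambda$ and averaging, we get $Q(f)\le2B^2\avg{|f|}^2+\frac14\avg{f^2}$. Hence
\begin{equation}\label{eq:nash}
\cE_\psi(f)\ge\kappa e^{-b}\big[\tfrac34\avg{f^2}-2B^2\avg{|f|}^2\big].
\end{equation}
Equations \eqref{eq:poincare} and \eqref{eq:nash} are continuous in $\psi$, so they hold for every Lorentzian $g$, positive or not. The first of them is the bound on $\trel$.

To bound $\tmix$, let $f_t=P_t/\psi$ on the support of $\psi$, and let $y(t)=\ln\avg{f_t^2}$. Then $\avg{f_t}=1$, $y(0)\le\ln(1/\psi_{\min})$ and $\frac{d}{dt}\avg{f_t^2}=-2\cE_\psi(f_t)$. While $y\ge40$, choose $\kappa=\min\{1,y/(128N\ln N)\}$. This ensures $8B^2\le e^y$, so Eq.~\eqref{eq:nash} gives
\[
\dot y\le-e^{-b}\min\Big\{1,\frac{y}{128N\ln N}\Big\}.
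\]
Thus $y$ is at most $40$ after a time $e^b[\ln(1/\psi_{\min})+128N\ln N\,\ln(128N\ln N)]$. After a further time $21\trel$ we have $\avg{f_t^2}-1\le e^{-2}$, and so $d(t)\le\frac12(\avg{f_t^2}-1)^{1/2}<\frac14$. \hfill$\square$
\medskip

We can now prove Eqs.~\eqref{eq:fast} and \eqref{eq:rel}. Let $\theta\ge1$ and $N\ge2\beta+1$, so that $\epsilon\le\frac12$. The exponential in Eq.~\eqref{eq:stat} is a product over unordered pairs of individuals, in which a pair of types $i$ and $j$ contributes $e^{\epsilon a_{ij}}$. Let $g_0(n)$ be the same product with factors $W_{ij}=1+\epsilon a_{ij}$. There are $N(N-1)/2$ pairs, and $0\le x-\ln(1+x)\le x^2$ for $|x|\le\frac12$. Therefore
\[
\psi(n)\propto e^{\zeta(n)}g_0(n)\prod_i\omega(n_i),\qquad 0\le\zeta\le\beta^2 .
\]
By Eq.~\eqref{eq:game}, $W$ is negative semidefinite on the hyperplane $\sum_ix_i=0$. Its entries are positive, so it has exactly one positive eigenvalue. Since
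\[
g_0(\tau+e_i+e_j)=g_0(\tau)\,W_{ij}\prod_lW_{il}^{\tau_l}\prod_lW_{jl}^{\tau_l},
\]
the weight $g_0$ is Lorentzian. The mutation factor obeys
\[
\frac{\omega(r)\omega(r-2)}{\omega(r-1)^2}=1-\frac{\theta-1}{r(r+\theta-2)},
\]
so Eq.~\eqref{eq:curv} holds with $\kappa=(\theta-1)/(N+\theta)$. The Lemma gives $e^{\beta^2}/\trel\ge(\theta-1)/(N+\theta)$. It also shows that $g_0\prod_i\omega(n_i)$ is Lorentzian, so Theorem~2 gives $7e^{\beta^2}/\trel\ge1/(N+\theta)$. The sum of these two inequalities is Eq.~\eqref{eq:rel}. The upper bound in Eq.~\eqref{eq:fast} follows from Theorem~2 and Eq.~\eqref{eq:min}.

For $k=2$ and $A=0$, the function $n_1-N/2$ is an eigenfunction of $-\cL$ with eigenvalue $2\theta/(N-1+2\theta)$. So $\trel\ge\frac12(1+N/\theta)$, and Eq.~\eqref{eq:standard} gives the lower bound in Eq.~\eqref{eq:fast}.

Next we take $\theta<1$. Now $\omega(r)$ lies between two positive constant multiples of $(1+r)^{\theta-1}$, so the distribution rewards every type that is rare. The reward for one type is modest, but a game can make many types become rare together. Divide $k=2\ell$ strategies into two guilds of size $\ell$, and for $0<\eta<1$ let
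\begin{equation}\label{eq:guild}
a_{ij}=\begin{cases}-\delta_{ij}+(1-\eta)/\ell&\text{if $i$ and $j$ are in the same guild,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The eigenvalues of $A$ are $-1$ and $-\eta$, so the mean payoff is strictly concave, with its maximum at equal frequencies. Any two strategies satisfy $a_{ii}=a_{jj}<a_{ij}=a_{ji}$. Up to a shift and a scale, every pair therefore plays the coexistence game of Ref.~\cite{BTG}.

Let $J\ge2$ be a constant to be chosen, and put
\[
\sigma=\sqrt{2/\epsilon},\qquad \ell=\lfloor N/(J\sigma)\rfloor,\qquad \eta=J^{-2}.
\]
Both $\sigma$ and $\ell$ are of order $\sqrt N$. For large $N$ we have $\sigma\ge1$ and $J\sigma\le N/\ell\le2J\sigma$. Until $J$ is fixed, $c$ and $C$ denote positive constants that depend only on $\theta$. For $r\in\mathbb{Z}_{\ge0}^\ell$ with sum $|r|$, define
\[
v(r)=\prod_{i=1}^\ell\omega(r_i)\,e^{-(r_i-|r|/\ell)^2/\sigma^2},\qquad Z(s)=\sum_{|r|=s}v(r).
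\]
By Eq.~\eqref{eq:stat}, the probability that the first guild has $s$ members is proportional to $Z(s)Z(N-s)$ times
\[
\exp\Big[-\frac{\eta\,(s^2+(N-s)^2)}{\ell\sigma^2}\Big]\in[e^{-4\ell},1].
\]

We first bound the weight of an even split. If $s\ge N/3$, then $y=s/\ell\ge J\sigma/3$. Drop the constraint $|r|=s$, and separate the terms with $r_i\ge y/2$ from the rest. This gives
\begin{equation}\label{eq:Zup}
Z(s)\le\Big[\sum_{j\ge0}\omega(j)e^{-(j-y)^2/\sigma^2}\Big]^\ell
\le\Big[C\sigma y^{\theta-1}+Cy^\theta e^{-y^2/(4\sigma^2)}\Big]^\ell
\le\big(C\sigma^\theta J^{\theta-1}\big)^\ell .
\end{equation}
We compare this with states in which one guild is rare. The box $\{0,\dots,\lfloor\sigma\rfloor\}^\ell$ has at least $\sigma^\ell$ points, each with $v\ge(c\sigma^{\theta-1})^\ell$. Hence
\begin{equation}\label{eq:Zrare}
\sum_{s\le\ell\sigma}Z(s)\ge(c\sigma^\theta)^\ell .
\end{equation}
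For the other guild fix $s$ with $N-\ell\sigma\le s\le N$. To each point $q$ of the same box add a nonnegative integer vector with sum $s-|q|$ and entries differing by at most one, chosen as a function of $|q|$. The result $r$ has $|r|=s$ and $|r_i-s/\ell|\le2\sigma$, so $v(r)\ge[c(J\sigma)^{\theta-1}]^\ell$. Together $r$ and $|q|$ determine $q$, and $|q|$ takes at most $N$ values. Thus
\begin{equation}\label{eq:Zcommon}
Z(s)\ge N^{-1}\big(c\sigma^\theta J^{\theta-1}\big)^\ell\qquad(N-\ell\sigma\le s\le N).
\end{equation}
Equations \eqref{eq:Zup}--\eqref{eq:Zcommon} show that the first guild has $\lfloor N/2\rfloor$ members with probability at most $N(CJ^{\theta-1})^\ell$. As $\theta<1$, we can fix $J$ so that this is at most $Ne^{-\ell}$.

Take $f=\mathrm{sgn}(s-N/2)$, where $s$ is the size of the first guild. By symmetry $f$ has mean zero, and its variance is at least $\frac12$ for large $N$. It changes only in transitions into or out of $\{s=\lfloor N/2\rfloor\}$, and the total jump rate is at most $N$. So $\cE_\psi(f)\le4N^2e^{-\ell}$, and
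\[
\trel\ge\frac{e^{k/2}}{8N^2}.
\]
With Eq.~\eqref{eq:standard}, this proves the lower bound in Eq.~\eqref{eq:slow}.

The slowdown is caused by selection. Keep $N$, $k$ and $\theta$, set $\beta=0$, and run two copies of the population with the same deaths, parents and mutations. The expected number of individuals on which they disagree is at most $Ne^{-\mu t}$, so $\tmix=O(\sqrt N\ln N)$. For the game \eqref{eq:guild}, the two-strategy trend is reversed.

It remains to show that no coexistence game is much slower. We use canonical paths with the complementary encoding of Jerrum and Sinclair \cite{JS}. Constants may again depend on $\beta$ and $\theta$. Let $R=\lceil\sqrt N\rceil$, fix $n,n'\in\Omega_N$, and put $\Delta=n'-n$. Make a list in which, for $i=1,\dots,k$ in turn, type $i$ appears $|\Delta_i|$ times with the sign of $\Delta_i$. The list has at most $2N$ entries, and its signs sum to zero. Cut it into at most $2R$ intervals of length at most $R$.

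We rearrange these intervals into groups whose signs sum to zero. An interval with sum zero forms a group by itself. If none is left, take an interval with positive sum and one with negative sum. From the one whose sum is larger in absolute value, cut an initial piece whose sum cancels that of the other. This is possible because partial sums change by $\pm1$. The piece and the other interval form a group. Each operation reduces the number of remaining intervals, so we end with at most $2R$ groups, each made of at most two intervals. A group defines a displacement $x\in\mathbb{Z}^k$ with $\sum_ix_i=0$ and $\|x\|_1\le2R$.

The path from $n$ to $n'$ carries out the groups one after another. Within a group it pairs negative with positive entries, replacing one individual per step. Every coordinate moves monotonically, so the path stays in $\Omega_N$ and has at most $N$ steps. To choose the order of the groups, write
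\[
(x,x')=-x^\T Ax',\qquad \Phi(Y)=(Y,\Delta-Y).
\]
This form is positive semidefinite on vectors with sum zero, and $|(x,x')|\le\|x\|_1\|x'\|_1$. Suppose that the completed groups sum to $Y$ and that $p$ groups remain. The average of $\Phi(Y+x)=\Phi(Y)+(x,\Delta-2Y-x)$ over the remaining groups is at least
\[
\Phi(Y)+\frac{(\Delta-Y,\Delta-Y)-\Phi(Y)}{p}-4R^2\ge\min\{\Phi(Y),0\}-4R^2 .
\]
We always take a group that maximizes $\Phi(Y+x)$. Then $\Phi\ge-8R^3$ after each group. Part of a group changes $\Phi$ by at most $2R\cdot2N$, because $\|\Delta-Y-x\|_1+\|Y\|_1\le2N$. So $\Phi(z-n)\ge-12R^3$ at every state $z$ of the path.

For such a state let $\bar z=n+n'-z$, which lies in $\Omega_N$. Mark the type of the first entry of each interval in the final grouping, and also every type in the group being carried out. At most $6R$ types are marked. Consider a run of consecutive unmarked types. Their entries, if any, lie in a single interval, whose group is either complete or not yet begun. So on the whole run, $(n_i,n_i')$ equals $(z_i,\bar z_i)$, or on the whole run it equals $(\bar z_i,z_i)$.

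This has two consequences. First, the factors $\omega$ of unmarked types cancel in the ratio below. For the marked types we use $\theta/N\le\omega(r)\le1$, valid for $0\le r\le N$. Equation~\eqref{eq:stat} then gives
\[
\frac{\psi(z)\psi(\bar z)}{\psi(n)\psi(n')}\ge e^{\epsilon\Phi(z-n)}\Big(\frac{\theta}{N}\Big)^{12R}\ge e^{-C\sqrt N\ln N}.
\]
Second, at most $e^{C\sqrt N\ln N}$ pairs $(n,n')$ produce a given pair $(z,\bar z)$. To recover $n$ it suffices to name the marked types, their values $n_i$, and one bit for each run. The marked types lie in the support of $z+\bar z$, which has at most $2N$ elements.

Summing over $\bar z$, the paths through $z$ carry a total weight $\sum\psi(n)\psi(n')\le e^{C\sqrt N\ln N}\psi(z)$. Every step has rate at least $\theta e^{-2\beta}/(N+k)$. Cauchy-Schwarz along the paths now yields
\[
\Var_\psi(f)=\frac12\sum_{n,n'}\psi(n)\psi(n')[f(n)-f(n')]^2
\le\frac{N(N+k)e^{2\beta}}{\theta}\,e^{C\sqrt N\ln N}\,\cE_\psi(f).
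\]
For $k\le N$, Eqs.~\eqref{eq:standard} and \eqref{eq:min} turn this into the upper bound in Eq.~\eqref{eq:slow}. This completes the proof of Theorem~1. \hfill$\square$
\medskip

The threshold cannot be seen as a change from polynomial to superpolynomial mixing when $k$ is fixed. For $\theta<1$, the product $\prod_i\omega(n_i)$ varies by at most $(N/\theta)^k$. Theorem~2 therefore applies to $g_0$ with $b=\beta^2+k\ln(N/\theta)$, and the mixing time is polynomial in $N$. The same bound shows that a time $e^{c\sqrt N}$ requires at least of order $\sqrt N/\ln N$ strategies, so the game \eqref{eq:guild} is nearly as small as possible.

These results have limits. They concern the worst game, and do not assert that the mixing time of a given game is monotone in $\beta$. Logarithmic gaps remain in Eqs.~\eqref{eq:fast} and \eqref{eq:slow}. The factor $e^{\beta^2}$ comes from replacing $e^{\epsilon a_{ij}}$ by $1+\epsilon a_{ij}$. It is absent, at any strength of selection, if fitness is a product of positive pair factors $W_{ij}=W_{ji}$ and $W$ has one positive eigenvalue, the signature in Kingman's condition for a stable polymorphism \cite{Kingman}. The main restriction is detailed balance. Equations \eqref{eq:fast} and \eqref{eq:slow} carry over to any update rule that is reversible for $\psi$ and has rates within constant factors of ours. An example is Fermi comparison between a resident and a possibly mutated challenger, both scored against the other $N-1$ individuals. We have not treated cyclic games, or the many-strategy version of the linear comparison rule of Ref.~\cite{BTG}, which is in general irreversible.

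In summary, symmetric coexistence games mix rapidly under the process \eqref{eq:rule}, uniformly over games with up to $N$ strategies, exactly when the mutation supply per strategy is at least one. Above and at this threshold, the worst relaxation time has the order of neutral drift between two strategies. Below it, selection and drift together build barriers of height $N^{1/2+o(1)}$ that the deterministic dynamics does not show. Arguments that rely on the stationary distribution of a diverse population therefore need a check on the mutation supply as well as on the stability of the game.

\end{document}
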